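# Dynamical Isometry in Deep RNNs: Exact Limits in Time and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal weights make every Jacobian of a deep linear feed-forward network, or of a one-layer linear recurrent network, orthogonal. In a deep recurrent network a Jacobian is instead a sum over binomially many paths in a time and depth grid. We ask whether these paths can cancel so well that every state-to-state Jacobian is still orthogonal. For $L\ge2$ layers of a common width $n$ and $T\ge2$ time steps, we give the complete answer. It is possible exactly when one of $T,L$ equals two and the other is at most the Hurwitz–Radon number of $n$, or when $T=L=3$ and $4$ divides $n$. In particular, three layers and four time steps are impossible at every width, whatever the nonlinearity or gating. In that case some singular value differs from one by at least an absolute constant, whose value we do not compute. In the other direction, we construct linear networks of width polynomial in $T$ and $L$, with weights shared across time, in which all singular values of all Jacobians lie between $L^{-C}$ and $L^{C}$ for an absolute constant $C$. These bounds do not depend on the sequence length, which we show is impossible at bounded width.

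## I. Introduction

A network has *dynamical isometry* when the singular values of its Jacobians are close to one, so that gradients neither explode nor vanish in any direction [1], [2]. For linear feed-forward networks (FFN) and one-layer linear recurrent networks ($1$-RNN), orthogonal weights achieve this exactly, at any depth or sequence length [1], [3]. Nonlinear and gated $1$-RNNs have been analysed by mean field methods [4], [5], and recent work quantifies the finite-width growth of random linear recurrences [6]. In these settings the Jacobian between two states is a single product of matrices.

Deep recurrent networks ($d$-RNN) are different, because every state receives one gradient from the future and one from the layer above. Turkoglu et al. [7] observed that two such contributions of unit size give a gain between $\sqrt2$ and $2$ when they are uncorrelated or positively correlated. Herranz-Celotti and Rouat [8] counted the paths in the time and depth grid. Their Local Stability Condition (LSC) gives a bound on the parameter update that is a binomial coefficient for transition derivatives of radius one, and is linear in $T$ for radius one half. They leave the simultaneous control of upper and lower bounds for future work. The pLSTM [9] avoids the explosion either by normalizing the transitions, which concentrates the signal along a line, or by setting some transitions to zero, so that only one path survives.

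These approaches shrink the paths or remove them. A third option is to let them cancel, as directed paths do in models of hopping conduction [10]. We study how much cancellation can achieve when the transition derivatives are chosen freely. This gives a limit for every initialization or pre-training method. Our contributions, all for layers of equal width, are the following:

- We classify the sequence lengths, depths and widths at which all Jacobians can be orthogonal, Sec. II-B;
- We prove that from three layers and four time steps on, no width brings all singular values arbitrarily close to one, Sec. II-C;
- We construct linear $d$-RNNs of polynomial width whose Jacobians are bounded above and below polynomially in the depth and independently of the sequence length, Sec. II-D;
- We show that such bounds require a width that grows with the sequence length, Sec. II-D.

## II. When can a deep RNN be isometric in both time and depth?

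### A. Deep RNN and Notation

We consider states $h_{t,l}\in\mathbb R^n$, for $1\le t\le T$ and $1\le l\le L$, with

$$h_{t,l}=g_l(h_{t-1,l},\,h_{t,l-1}).\tag{1}$$

In [8] a step in depth also takes one step in time. Relabelling their $h_{t+l,l}$ as $h_{t,l}$ gives (1). The *transition derivatives* are

$$A_{t,l}=\frac{\partial h_{t,l}}{\partial h_{t-1,l}},\qquad B_{t,l}=\frac{\partial h_{t,l}}{\partial h_{t,l-1}}.$$

For $s\le t$ and $l'\le l$, the Jacobian $J^{t,l}_{s,l'}=\partial h_{t,l}/\partial h_{s,l'}$ is the sum, over all monotone paths from $(s,l')$ to $(t,l)$, of the ordered product of the transition derivatives on the path. We define the *distortion* as

$$\kappa=\max_{s\le t,\ l'\le l}\ \max\Big\{\big\|J^{t,l}_{s,l'}\big\|,\ \big\|(J^{t,l}_{s,l'})^{-1}\big\|\Big\},$$

where $\|\cdot\|$ is the operator norm, and $\kappa=\infty$ if some Jacobian is singular. All singular values of all Jacobians lie in $[1/\kappa,\kappa]$. We call the network *isometric* if $\kappa=1$.

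Our impossibility results allow the transition derivatives to be arbitrary $n\times n$ matrices. They therefore apply to every cell of the form (1), on every input, including cells trained with surrogate gradients. Our constructions are *linear networks with shared weights*,

$$h_{t,l}=W_l\,h_{t-1,l}+D_l\,h_{t,l-1},\tag{2}$$

whose Jacobians do not depend on the input.

### B. Exact isometry

Write $n=2^{4a+b}c$ with $c$ odd and $0\le b\le3$. The Hurwitz–Radon number of $n$ is $\mathrm{HR}(n)=8a+2^b$, which is at most $2\log_2n+2$. We prove in App. A and App. B the following

**Theorem 1 (Classification of isometric $d$-RNNs).** *Let $T,L\ge2$. An isometric network with $T$ time steps and $L$ layers of width $n$ exists if and only if one of the following holds:*

1. *$\min(T,L)=2$ and $\max(T,L)\le\mathrm{HR}(n)$;*
2. *$T=L=3$ and $4$ divides $n$.*

*In both cases it can be taken of the form (2), with orthogonal weights.*

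Two orthogonal matrices have an orthogonal sum when their correlation is $-1/2$, a case outside the range considered in [7]. With two layers, this correlation can be arranged for any sequence length, at exponential width. For instance, a two-layer network of width $512$ can be isometric for $18$ steps but not for $19$.

The main part of the theorem is that width stops helping at the third layer. Two consecutive time steps of a three-layer network force a quaternion structure on the state space. Three steps can still be fitted into this structure. With a fourth step, the constraints reduce to two commuting operators that both satisfy $\varphi^2=\varphi+1$ and whose product is one, which is impossible.

The closest algebraic notion we know is that of quaternionic unimodular matroids [11], which are represented by quaternion matrices whose nonzero minors have modulus one. There the quaternions are fixed in advance, whereas here the dimension is unrestricted.

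### C. Width does not close the gap

The obstruction also holds for operators on infinite-dimensional spaces. In App. C we deduce that it survives approximation.

**Theorem 2 (Width-independent gap).** *There is an absolute constant $\delta>0$ such that, if $\min(T,L)\ge3$ and $\max(T,L)\ge4$, every network with layers of equal width has $\kappa\ge1+\delta$.*

The proof is by compactness and does not give a value for $\delta$.

### D. Distortion independent of the sequence length

One could expect this loss to accumulate over time. We prove in App. D that it need not.

**Theorem 3 (Two-sided bounds at every depth).** *For all $T,L\ge2$ there is a network of the form (2), with width $n\le(TL)^{20}$ and permutation matrices $W_l$, such that*

$$\kappa\le L^{153}.$$

We have not optimized the exponents. The network stores the divided differences of a polynomial on a moving window of interpolation nodes. Its paths then cancel because of the interpolation identities. Ordering the Chebyshev nodes as Lebedev and Finogenov did [12], [13] keeps all Jacobians small, but some of them can vanish. We remove these zeros by perturbing the nodes with anticommuting matrices, whose first-order contribution is always a multiple of an orthogonal matrix.

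The width has to grow with $T$, as we show in App. C.

**Proposition 1 (Width is necessary).** *Every network with $L\ge2$ layers of width $n$ satisfies $T+1\le(1+2\kappa^5)^n$.*

## III. Results

### A. The best distortion at each depth

Let $\kappa^*(L)$ be the supremum over $T$ of the infimum of $\kappa$ over all networks with $T$ steps and $L$ layers of any common width. This is the best distortion that can be guaranteed for arbitrarily long sequences. An orthogonal $1$-RNN gives $\kappa^*(1)=1$, and Theorems 1–3 give the remaining cases.

**Corollary 1.** *We have $\kappa^*(1)=\kappa^*(2)=1$, and $1+\delta\le\kappa^*(L)\le L^{153}$ for every $L\ge3$.*

### B. Comparison with the Local Stability Condition

The bounds in [8] on the update of layer $l$ are obtained by estimating the quantity

$$\frac1T\sum_{s\le t}\big\|J^{t,L}_{s,l}\big\|.$$

Counting paths gives a binomial bound at radius one and a bound linear in $T$ at radius one half. The second comes at a cost. If all time derivatives of a layer have spectral radius at most $1/2$, their determinants have modulus at most $2^{-n}$. Their product then has a singular value at most $2^{-(T-1)}$, so $\kappa\ge2^{T-1}$.

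The network of Theorem 3 has time derivatives of radius one, and the quantity above is at most $L^{153}(T+1)/2$. It therefore has the linear growth in $T$ of radius one half, with no loss of gradient over time in any direction. Its depth derivatives are not orthogonal, and we only bound their singular values polynomially in $L$.

## IV. Discussion and Conclusions

Orthogonal initialization has no exact analogue for recurrent networks with at least three layers of equal width and four time steps. No initialization or pre-training procedure can make all their Jacobians orthogonal, or even arbitrarily close to orthogonal. However, neither the additive explosion of [8] nor the vanishing caused by a smaller radius is unavoidable. With enough width, all Jacobians can be kept within bounds that depend only on the depth.

The classification in Theorem 1 is complete, but two quantitative gaps remain. First, we do not know whether $\kappa^*(L)$ tends to infinity with $L$. Second, at fixed depth, the width needed for bounded distortion is at least logarithmic and at most polynomial in $T$. Theorem 3 is an existence result for linear networks with large exponents, and we do not propose it as a practical initialization. Our results do not cover layers of different widths or additional connections in the grid.

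# Appendix

## A. Proving the classification of isometric networks

Operators act on a nonzero real Hilbert space, and $X$ is *orthogonal* if $X^\top X=XX^\top=1$. We write $\operatorname{Re}X=(X+X^\top)/2$, and call $X$ *skew* if $\operatorname{Re}X=0$. We use two elementary facts repeatedly:

- If $X$, $Y$ and $X+Y$ are orthogonal, then $\operatorname{Re}(X^\top Y)=-\tfrac12$.
- If $X$ is orthogonal and $\operatorname{Re}(XY)$ is a scalar, then $\operatorname{Re}(YX)=\operatorname{Re}(XY)$, because $YX=X^\top(XY)X$.

Restricting to a subgrid preserves isometry, and so does exchanging time with depth. In an isometric network we can change basis at $(t,l)$ by the orthogonal operator $J^{t,l}_{1,l}$, which turns every time derivative into the identity. Writing $a_t=B_{t,2}$ and $b_t=B_{t,3}$ in these bases, we have

$$J^{t,2}_{s,1}=\sum_{u=s}^ta_u,\qquad J^{t,3}_{s,2}=\sum_{u=s}^tb_u,\qquad J^{t,3}_{s,1}=Z_{st}:=\sum_{s\le u\le v\le t}b_va_u.\tag{3}$$

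**Lemma 1.** *If all interval sums $a_s+\dots+a_t$ are orthogonal, then $\operatorname{Re}(a_s^\top a_t)=K_{st}$, where*

$$K_{ss}=1,\qquad K_{s,s\pm1}=-\tfrac12,\qquad K_{st}=0\ \text{ otherwise}.$$

*In finite dimension the converse holds.*

*Proof.* Let $G(s,t)=(a_s+\dots+a_t)^\top(a_s+\dots+a_t)$, which is zero for an empty interval. For $s<t$,

$$2\operatorname{Re}(a_s^\top a_t)=G(s,t)-G(s+1,t)-G(s,t-1)+G(s+1,t-1).$$

This equals $-1$ if $t=s+1$ and $0$ otherwise. Conversely, the relations give $G(s,t)=(t-s+1)-(t-s)=1$. QED

*Proof of Theorem 1.*

**Two layers or two steps.** The matrix $K$ is positive definite. Taking linear combinations with coefficients $K^{\pm1/2}$ converts the relations of Lemma 1 into $\operatorname{Re}(c_s^\top c_t)=\delta_{st}$ and back. By the Hurwitz–Radon theorem (App. E), an isometric two-layer network exists exactly when $T\le\mathrm{HR}(n)$. Exchanging time and depth settles $T=2$.

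We now obtain shared weights. For $T=2$, take $W_l=a_l$ and $D_l=1$. For $L=2$, give the span of the $a_t$ the inner product $\langle X,Y\rangle=\operatorname{Re}(X^\top Y)$. Since $K$ is Toeplitz, this space has an isometry $R$ with $Ra_t=a_{t+1}$ for $t<T$. It is prescribed only on a hyperplane, so we can choose $\det R=1$. Then $R$ is a product of an even number of reflections.

The reflection in a unit vector $c$ is $X\mapsto X-2\langle c,X\rangle c=-cX^\top c$. Hence $RX=W_2^\top XW_1$ for some orthogonal $W_1,W_2$. The network (2) with these matrices and $D_2=a_1$ has depth derivatives $W_2^{-(t-1)}a_1W_1^{t-1}=a_t$ after the change of basis.

**The $3\times3$ grid.** It contains a two-layer grid with three steps, so $\mathrm{HR}(n)\ge3$, that is, $4\mid n$. For the converse it suffices, by direct sums, to take $n=4$. Let the quaternions act on $\mathbb R^4$ by left multiplication, and put

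$$\alpha=\tfrac12(-1+\mathbf i+\mathbf j+\mathbf k),\qquad\beta=\tfrac12(-1+\mathbf i+\mathbf j-\mathbf k),\qquad\tau=\tfrac12(-1-\mathbf i+\mathbf j-\mathbf k).\tag{4}$$

Take $(a_1,a_2,a_3)=(\mathbf i,\alpha^\top,1)$ and $(b_1,b_2,b_3)=(\alpha^\top,1,\beta)$. Both triples have Gram matrix $K$. Moreover $Z_{tt}=b_ta_t$, and

$$Z_{12}=-\mathbf j,\qquad Z_{23}=\tau,\qquad Z_{13}=\alpha^\top.$$

All of these are unit quaternions, so the network is isometric.

For shared weights, note that $a_2a_1^\top=b_2^\top b_3=\beta$ and $a_3a_2^\top=b_1^\top b_2=\alpha$. Conjugation by $W_2=(\mathbf i+\mathbf j)/\sqrt2$ exchanges $\alpha$ and $\beta$. With $W_1=a_1^\top W_2a_2$ and $W_3=b_1W_2b_2^\top$, it follows that $a_{t+1}=W_2^\top a_tW_1$ and $b_{t+1}=W_3^\top b_tW_2$ for $t=1,2$. We take $D_2=a_1$ and $D_3=b_1$.

**All other grids.** Up to exchanging time and depth, they contain a grid with four steps and three layers. Theorem 4 below excludes it. QED

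## B. Proving that three layers and four steps cannot be isometric

**Theorem 4.** *On a nonzero real Hilbert space, there are no operators $a_1,\dots,a_4,b_1,\dots,b_4$ for which all the sums in (3), with $1\le s\le t\le4$, are orthogonal.*

*Proof.* Suppose they exist. Replacing $a_t$ by $a_ta_3^\top$ and $b_t$ by $b_2^\top b_t$, we may assume $a_3=b_2=1$. Lemma 1 applies to both families. We write $[X,Y]=XY-YX$ and $X\circ Y=(XY+YX)/2$.

**Step 1: the two middle time steps generate the quaternions.** Expanding $Z_{t,t+1}^\top Z_{t,t+1}=1$ with Lemma 1 shows that

$$a_t^\top b_t^\top b_{t+1}a_{t+1}\ \text{ is skew}.\tag{5}$$

Let $\alpha=a_2^\top$ and $\beta=b_3$. Both have real part $-\tfrac12$, so $\alpha^2=\alpha^\top=-1-\alpha$, and likewise for $\beta$. By (5) with $t=2$, the product $\alpha\beta$ is skew, and hence so is $\beta\alpha$. Expanding $\alpha\beta+\beta^\top\alpha^\top=0$ gives

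$$\alpha\beta+\beta\alpha=-(1+\alpha+\beta),$$

and therefore $\alpha\beta\alpha=1+\beta$. Define the skew operators

$$\mathbf i=-\alpha\beta,\qquad\mathbf j=-\beta\alpha,\qquad\mathbf k=\alpha-\beta.$$

Then $\mathbf i\mathbf j=\alpha\beta^2\alpha=-\alpha^2-\alpha\beta\alpha=\mathbf k$. All three are skew and orthogonal, so they satisfy the quaternion relations. Since $\mathbf i+\mathbf j=1+\alpha+\beta$, the operators $\alpha$ and $\beta$ are given by (4). Also

$$Z_{23}=\alpha^\top+\beta\alpha^\top+\beta=\beta-\mathbf i=\tau.$$

Every operator can be written uniquely as $X=X_0+X_1\mathbf i+X_2\mathbf j+X_3\mathbf k$, with coefficients that commute with $\mathbf i,\mathbf j,\mathbf k$ (App. E). The coefficients need not commute with each other. The transpose has coefficients $X_0^\top,-X_1^\top,-X_2^\top,-X_3^\top$. Thus, if $\operatorname{Re}X$ is a scalar $c$, then $\operatorname{Re}X_0=c$ and $X_1,X_2,X_3$ are symmetric.

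**Step 2: coordinates for the outer time steps.** Call $(x,y,z)$ an *admissible triple* if its entries are symmetric, commute with each other and with $\mathbf i,\mathbf j,\mathbf k$, and satisfy

$$x+y+z=x^2+y^2+z^2=1.$$

Let $X=X_0+x\mathbf i+y\mathbf j+z\mathbf k$ be skew and orthogonal, with $\operatorname{Re}(\alpha^\top X)=\tfrac12$. Then $X_0$ is skew and $x,y,z$ are symmetric. The $\mathbf i$-coefficient of $\alpha^\top X$ is $(y-x-z-X_0)/2$. It must be symmetric, so $X_0=0$. The scalar coefficient gives $x+y+z=1$. Finally,

$$-1=X^2=-(x^2+y^2+z^2)+[y,z]\mathbf i+[z,x]\mathbf j+[x,y]\mathbf k.$$

So $(x,y,z)$ is admissible. The same holds with $\beta$ in place of $\alpha$ and $(\mathbf j,\mathbf i,-\mathbf k)$ in place of $(\mathbf i,\mathbf j,\mathbf k)$.

Now set

$$U=a_1,\qquad U'=a_2+a_3+a_4,\qquad V=b_1+b_2+b_3,\qquad V'=b_4.$$

These are orthogonal. By Lemma 1 and $\alpha^\top=-1-\alpha$, they are skew and satisfy

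$$\operatorname{Re}(\alpha^\top U)=\operatorname{Re}(\beta^\top V)=\tfrac12,\qquad\operatorname{Re}(\alpha^\top U')=\operatorname{Re}(\beta^\top V')=-\tfrac12.$$

Hence there are admissible triples $(x,y,z)$, $(p,q,r)$, $(x',y',z')$, $(p',q',r')$ with

$$\begin{aligned}U&=x\mathbf i+y\mathbf j+z\mathbf k,&-U'&=r'\mathbf i+q'\mathbf j+p'\mathbf k,\\V&=q\mathbf i+r\mathbf j-p\mathbf k,&-V'&=y'\mathbf i+x'\mathbf j-z'\mathbf k.\end{aligned}$$

By (3),

$$Z_{13}=\tau+VU,\qquad Z_{24}=\tau+V'U',\qquad Z_{14}=\tau+VU+V'U'+V'U.\tag{6}$$

The substitution $(a_t,b_t)\mapsto(b_{5-t}^\top,a_{5-t}^\top)$ preserves all hypotheses. It exchanges $\alpha$ with $\beta$, replaces $(\mathbf i,\mathbf j,\mathbf k)$ by $(\mathbf j,\mathbf i,-\mathbf k)$, and exchanges primed with unprimed coordinates. Every identity that we derive among the coordinates therefore has a primed counterpart.

**Step 3: the first three time steps.** We claim that all unprimed coordinates commute, that $p,q,r$ are projections onto mutually orthogonal subspaces, and that

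$$qy=q,\qquad rz=r,\qquad qx=qz=rx=ry=0.\tag{7}$$

Since $b_1^\top=\beta-V$, multiplying out gives

$$Q:=b_1^\top a_2=(\beta-V)\alpha^\top=p+r\mathbf j+q\mathbf k.$$

By (5) with $t=1$, the operator $U^\top Q$ is skew. As $U$ is skew and orthogonal, both $Q^\top U$ and $QU$ are skew. Taking their sum and difference, $pU$ is skew, and so is

$$(r\mathbf j+q\mathbf k)U=-(ry+qz)+(rz-qy)\mathbf i+qx\,\mathbf j-rx\,\mathbf k.$$

Thus $p$ commutes with $x,y,z$, the operator $x$ commutes with $q,r$, and

$$r\circ y+q\circ z=0.\tag{8}$$

Because $y+z=1-x$ and $q+r=1-p$, the remaining commutators agree up to sign:

$$c:=[q,y]=-[q,z]=-[r,y]=[r,z].$$

Next we use that $Z_{13}$ is orthogonal, which gives $\operatorname{Re}(\tau^\top VU)=-\tfrac12$. We have

$$VU=(pz-qx-ry)+(rz+py)\mathbf i-(px+qz)\mathbf j+(qy-rx)\mathbf k.\tag{9}$$

For any $X$, the scalar coefficient and the $\mathbf i$-coefficient of $\tau^\top X$ are, respectively,

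$$\tfrac12(-X_0-X_1+X_2-X_3),\qquad\tfrac12(X_0-X_1-X_2-X_3).\tag{10}$$

Each of the four coefficients in (9) exceeds its transpose by $c$. So the $\mathbf i$-coefficient of $\tau^\top VU$ exceeds its transpose by $-c$. It must be symmetric, so $c=0$ and all six coordinates commute. The scalar coefficient is $-\tfrac12+qx+r(x+y)$. Together with (8), this gives

$$qz=-ry,\qquad(q+r)x=-ry.\tag{11}$$

By the spectral theorem, we can now treat the six coordinates as real numbers, at each point of their joint spectrum. Admissibility gives

$$xy+yz+zx=0,\qquad pq+qr+rp=0.$$

Multiplying the first equation by $q(q+r)$ and using (11) gives $-2qry^2=0$. If $qr\ne0$, we get in turn $y=0$, $z=0$, $x=1$ and $q+r=0$. The second equation then reads $qr=0$, a contradiction.

Hence $qr=0$ and $p(q+r)=0$. So one of $p,q,r$ equals one and the other two vanish. If $q=1$, then (11) gives $(x,y,z)=(0,1,0)$. If $r=1$, it gives $(x,y,z)=(0,0,1)$. This proves the claim.

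Using (7) and its primed counterpart, we obtain

$$\begin{aligned}VU&=(z-r)+(y-q+r)\mathbf i-x\,\mathbf j+q\,\mathbf k,\\V'U'&=(z'-r')+x'\,\mathbf i-(y'-q'+r')\mathbf j+q'\,\mathbf k.\end{aligned}\tag{12}$$

**Step 4: relations between the first and the last time step.** Lemma 1 gives $\operatorname{Re}(U'^\top U)=\operatorname{Re}(V^\top V')=-\tfrac12$. The two scalar coefficients, and the symmetry of the $\mathbf k$-coefficient of $V^\top V'$, yield

$$x\circ r'+y\circ q'+z\circ p'=\tfrac12,\tag{13}$$

$$r\circ x'+q\circ y'+p\circ z'=\tfrac12,\tag{14}$$

$$[q,x']=[r,y'].\tag{15}$$

By (6), $Z_{14}$ is a sum of four orthogonal operators. Each of the pairs

$$(\tau,VU),\qquad(\tau,V'U'),\qquad(VU,V'U),\qquad(V'U',V'U)$$

has $\operatorname{Re}(X^\top Y)=-\tfrac12$. For the first two this follows from the orthogonality of $Z_{13}$ and $Z_{24}$, and for the last two from Lemma 1. Therefore $Z_{14}^\top Z_{14}=1$ means that

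$$\operatorname{Re}(\tau^\top V'U)+\operatorname{Re}\big((VU)^\top V'U'\big)=\tfrac12.\tag{16}$$

We have

$$V'U=(y'x+x'y-z'z)-(x'z+z'y)\mathbf i+(y'z+z'x)\mathbf j+(x'x-y'y)\mathbf k.$$

By (10), the scalar coefficient of $\tau^\top V'U$ is $\tfrac12-x'x-x'y-y'x$. By (12), that of $(VU)^\top V'U'$ is

$$(z-r)(z'-r')+(y-q+r)x'+x(y'-q'+r')+qq'.$$

Adding the two and taking symmetric parts, (16) implies

$$x\circ x'=(z-r)\circ(z'-r')+(r-q)\circ x'+x\circ(r'-q')+q\circ q'.\tag{17}$$

**Step 5: the contradiction.** Multiply (17) on both sides by $r$. By (7), only one term survives, and $rx'r=0$. Doing the same to (14) gives $rx'r=r/2$. Hence $r=0$.

Now multiply (17) on both sides by $q$, which gives $qx'q=qq'q$. Doing the same to (13) gives $qq'q=q/2$. By (15), $q$ commutes with $x'$, and by the primed version of (7), $x'q'=0$. Therefore

$$q/4=(qx'q)(qq'q)=q\,x'q'\,q=0.$$

So $q=r=0$, and by symmetry $q'=r'=0$. Thus $p=p'=1$, and (13) and (14) give $z=z'=\tfrac12$. Admissibility gives $x+y=\tfrac12$ and $x^2+y^2=\tfrac34$, and likewise for $x',y'$. With $\varphi=2x$ and $\varphi'=2x'$, these equations and (17) become

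$$\varphi^2=\varphi+1,\qquad\varphi'^2=\varphi'+1,\qquad\varphi\varphi'+\varphi'\varphi=2.$$

Taking the commutator of the last equation with $\varphi$ gives $0=[\varphi^2,\varphi']=[\varphi,\varphi']$. So $\varphi\varphi'=1$. But $\varphi$ and $\varphi'$ are commuting symmetric operators with spectra in $\{(1\pm\sqrt5)/2\}$, and no product of two of these numbers equals one. QED

## C. Proving the lower bounds on the distortion

*Proof of Theorem 2.* By restriction, and by exchanging time and depth, it suffices to treat $T=4$ and $L=3$. If no $\delta$ exists, there is a sequence of networks, of widths $n_1,n_2,\dots$, whose distortions tend to one. Their transition derivatives are uniformly bounded, so they define operators on the ultraproduct of the spaces $\mathbb R^{n_m}$ (App. E).

For each Jacobian, $\|J^\top J-1\|$ and $\|JJ^\top-1\|$ tend to zero along the sequence. Hence every Jacobian of the limiting network is orthogonal. After the change of basis leading to (3), this contradicts Theorem 4. QED

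*Proof of Proposition 1.* Assume $\kappa<\infty$. Let $P_t=J^{t,2}_{1,2}$ and $Q_t=J^{t,1}_{1,1}$, so that

$$J^{t,2}_{s,1}=P_t\Big(\sum_{u=s}^tP_u^{-1}B_{u,2}Q_u\Big)Q_s^{-1}.$$

Fix a unit vector $\xi$, and put $y_0=0$ and $y_t=P_t^{-1}J^{t,2}_{1,1}\xi$. Then $|y_t|\le\kappa^2$. For $1\le s\le t$,

$$|y_t-y_{s-1}|=\big|P_t^{-1}J^{t,2}_{s,1}Q_s\xi\big|\ge\kappa^{-3}.$$

The $T+1$ open balls of radius $\kappa^{-3}/2$ around these points are disjoint and lie in a ball of radius $\kappa^2+\kappa^{-3}/2$. Comparing volumes proves the claim. QED

## D. Constructing networks with distortion independent of the sequence length

Let $m=2^p$ be the least power of two with $m\ge L$. Polynomials have degree less than $m$, unless stated otherwise, and carry the supremum norm on $[-2,2]$.

Let $f(x)=x^2-2$. Its $p$-th iterate is a monic polynomial of degree $m$, with $f^{(p)}(2\cos\theta)=2\cos m\theta$. Form the binary tree of depth $p$ with root $0$, in which the children of a vertex are its two preimages under $f$. List the leaves from left to right as $x_0,\dots,x_{m-1}$, and extend this sequence periodically to $\mathbb Z$. For an interval of integers $I$ with $|I|\le m$, let

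$$\Pi_I(X)=\prod_{a\in I}(X-x_a),\qquad\ell_{I,a}(X)=\frac{\Pi_I(X)}{(X-x_a)\,\Pi_I'(x_a)}\quad(a\in I).$$

The following is a simple form of the bounds in [12], [13].

**Lemma 2.** *We have $\|\Pi_I\|\le m^4$, $\ |\Pi_I'(x_a)|\ge m^{-3}$ for $a\in I$, and $\sum_{a\in I}\|\ell_{I,a}\|\le m^{12}$.*

*Proof.* For a dyadic block $I=[u2^e,(u+1)2^e-1]$ with $e\le p$, we have $\Pi_I=f^{(e)}-c$ for some $c\in[-2,2]$. Hence $\|\Pi_I\|\le4$. Any interval of length at most $m$ is a disjoint union of at most $2p$ such blocks, which gives the bound $4^{2p}=m^4$.

Next, extend $I$ by an adjacent interval $I'$ to length $m$, so that $\Pi_I\Pi_{I'}=f^{(p)}$. At a root $x_a=2\cos\theta$, the derivative of $f^{(p)}$ has modulus $m/|\sin\theta|\ge m$. Thus $|\Pi_I'(x_a)|\ge m/m^4$.

Finally, $I\setminus\{a\}$ is a union of two intervals, so $\|\ell_{I,a}\|\le m^8\cdot m^3$. QED

*Proof of Theorem 3.*

**Step 1: perturbed interpolation.** Let $(\gamma_a)_{a\in\mathbb Z}$ be real orthogonal matrices of a common size, to be chosen in Step 4. For a polynomial $F$ with matrix coefficients of that size, and for $\varepsilon\in\mathbb C$, define

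$$\lambda_a(F)=F(x_a)+\varepsilon\gamma_aF'(x_a),$$

$$\mathcal I_I^0F=\sum_{a\in I}\ell_{I,a}F(x_a),\qquad\mathcal E_IF=\sum_{a\in I}\ell_{I,a}\gamma_aF'(x_a).$$

By Lemma 2 and Markov's inequality, $\|\mathcal I^0_I\|\le m^{12}$ and $\|\mathcal E_I\|\le m^{14}/2$.

A polynomial $G$ of degree less than $|I|$ satisfies $\lambda_a(G)=\lambda_a(F)$ for all $a\in I$ if and only if $(1+\varepsilon\mathcal E_I)G=(\mathcal I_I^0+\varepsilon\mathcal E_I)F$. For $|\varepsilon|\le m^{-14}$ there is therefore a unique such interpolant,

$$\mathcal I_I^\varepsilon F=(1+\varepsilon\mathcal E_I)^{-1}(\mathcal I_I^0+\varepsilon\mathcal E_I)F,\qquad\|\mathcal I_I^\varepsilon\|\le3m^{12}.$$

The map $\mathcal I_I^\varepsilon$ commutes with right multiplication by constant matrices. It is analytic in $\varepsilon$ on a neighbourhood of this disc, and

$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathcal I_I^\varepsilon F=\mathcal E_I(F-\mathcal I_I^0F).\tag{18}$$

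**Step 2: the network.** Write $[X^\mu]G$ for the coefficient of $X^\mu$ in $G$. For $0\le\mu<L$, let

$$c_{t,\mu}(F)=[X^\mu]\,\mathcal I^\varepsilon_{[t-\mu,t]}F.$$

At $\varepsilon=0$ this is Newton's divided difference. It depends only on the values $\lambda_a(F)$ with $a\in[t-\mu,t]$, and it equals $[X^\mu]F$ when $\deg F\le\mu$.

For $\mu\le L-2$, the difference $\Lambda=c_{t,\mu}-c_{t-1,\mu}$ vanishes in degrees at most $\mu$. It depends only on the $\lambda_a(F)$ with $a\in[t-\mu-1,t]$. Replacing $F$ by its interpolant on that interval gives $\Lambda(F)=\Lambda(X^{\mu+1})\,c_{t,\mu+1}(F)$. With $B_{t,L-\mu}:=\Lambda(X^{\mu+1})$, this reads

$$c_{t,\mu}(F)=c_{t-1,\mu}(F)+B_{t,L-\mu}\,c_{t,\mu+1}(F).\tag{19}$$

We take the network with time derivatives $1$ and these depth derivatives, so that the order $\mu$ corresponds to layer $L-\mu$. It is real for real $\varepsilon$.

Jacobians within one layer equal $1$. For the others, fix $s\le t$ and $0\le\mu<\nu<L$, and put

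$$S=[s-\nu,s-1],\qquad I=[t-\mu,t],\qquad F=\Pi_S-\mathcal I_S^\varepsilon\Pi_S.$$

The polynomial $F$ is monic of degree $\nu$, and $\lambda_a(F)=0$ for all $a\in S$. Hence $c_{u,\nu}(F)=1$ for every $u$, and $c_{s-1,\mu'}(F)=0$ for every $\mu'<\nu$. These boundary values and the recurrence (19) are the ones that determine the Jacobians with respect to $h_{s,L-\nu}$. Therefore

$$J(\varepsilon):=J^{t,L-\mu}_{s,L-\nu}=[X^\mu]\,\mathcal I_I^\varepsilon\big(\Pi_S-\mathcal I_S^\varepsilon\Pi_S\big).\tag{20}$$

By Chebyshev's bound on leading coefficients,

$$\|J(\varepsilon)\|\le3m^{12}(1+3m^{12})m^4\le12m^{28}\qquad(|\varepsilon|\le m^{-14}).\tag{21}$$

Cauchy's estimates then give

$$\|J(\varepsilon)-J(0)-\varepsilon J'(0)\|\le24m^{56}|\varepsilon|^2\qquad(|\varepsilon|\le m^{-14}/2).\tag{22}$$

**Step 3: the first-order term has a large coefficient.** The matrix $J(0)$ is a real scalar. By (18), (20) and $\mathcal I_S^0\Pi_S=0$,

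$$J'(0)=[X^\mu]\Big(\mathcal E_I(\Pi_S-\mathcal I_I^0\Pi_S)-\mathcal I_I^0\mathcal E_S\Pi_S\Big)=\sum_{a\in S\cup I}g_a\gamma_a.$$

The $g_a$ are real numbers that do not depend on the matrices $\gamma_a$. For $a\in S\setminus I$,

$$g_a=-\Pi_S'(x_a)\,[X^\mu]\,\mathcal I_I^0\ell_{S,a}.$$

Let $Q=\Pi_{[t-\mu,t-1]}$. It is monic of degree $\mu<|S|$, and it vanishes at $x_a$ for every $a\in S\cap I$, because $t\notin S$. Lagrange's formula gives $Q=\sum_{a\in S\setminus I}Q(x_a)\ell_{S,a}$. Applying $[X^\mu]\,\mathcal I_I^0$ to both sides,

$$1=-\sum_{a\in S\setminus I}g_a\frac{Q(x_a)}{\Pi_S'(x_a)}.$$

There are at most $m$ terms, so Lemma 2 yields

$$g_*:=\max_a|g_a|\ge m^{-8}.\tag{23}$$

**Step 4: choosing the perturbation.** Let $M$ be the least multiple of $m$ with $M\ge T+L$, and let $d=\lfloor8\ln(MTL^2)\rfloor+1$. Draw independent uniform vectors $v_a\in\{\pm d^{-1/2}\}^d$ for $a\in\mathbb Z/M\mathbb Z$.

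When $t-s<T$, the indices in $S\cup I$ are distinct modulo $M$. Condition on all vectors except one with $|g_a|=g_*$. Then each coordinate of $\sum_ag_av_a$ has modulus at least $g_*/\sqrt d$ with probability at least $1/2$, independently of the other coordinates. By Hoeffding's inequality, at least $d/4$ coordinates do so, except with probability $e^{-d/8}<1/(MTL^2)$.

There are at most $MTL^2$ choices of $(s\bmod M,\ t-s,\ \mu,\ \nu)$. We can therefore fix the $v_a$ so that, for all of them,

$$\Big|\sum_ag_av_a\Big|\ge g_*/2\ge m^{-8}/2.$$

Let $e_1,\dots,e_d$ be anticommuting skew orthogonal matrices of size $2^d$ (App. E), and set $\gamma_a=\sum_bv_{a,b}e_b$. These matrices are orthogonal. Moreover $J'(0)$ is skew, with square $-|\sum_ag_av_a|^2$. For real $\varepsilon>0$, every singular value of $J(0)+\varepsilon J'(0)$ therefore equals

$$\Big(J(0)^2+\varepsilon^2\Big|\sum_ag_av_a\Big|^2\Big)^{1/2}\ge\varepsilon m^{-8}/2.$$

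Take $\varepsilon=m^{-64}/96$. The error in (22) is then at most $\varepsilon m^{-8}/4$. Together with (21), this places all singular values of $J(\varepsilon)$ in

$$\big[\,m^{-72}/384,\ 12m^{28}\,\big].\tag{24}$$

This holds for every $s\in\mathbb Z$ and $0\le t-s<T$.

**Step 5: sharing the weights across time.** The matrices $B_{t,l}$ are $M$-periodic in $t$. Take states made of $M$ blocks of size $2^d$, indexed by $\mathbb Z/M\mathbb Z$. Let $W_l$ be the cyclic shift $(W_lh)_a=h_{a-1}$, and let $D_l$ be block diagonal with blocks $B_{a,l}$.

For each fixed $a$, block $a+t$ of $h_{t,l}$ in (2) evolves by the network of Step 2, shifted in time by $a$. Every Jacobian is thus a permutation matrix times a block diagonal matrix, whose blocks are identities or satisfy (24). Since $m<2L$ and $L\ge2$,

$$\kappa\le384\,m^{72}\le L^{153}.$$

Finally, $M\le T+3L\le2TL$, so the width is

$$n=M2^d\le2M(MTL^2)^6\le(TL)^{20}.$$

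QED

## E. Known results used in this work

**Hurwitz–Radon theorem** [14]. Real $n\times n$ matrices $c_1,\dots,c_T$ with $c_s^\top c_t+c_t^\top c_s=2\delta_{st}$ exist if and only if $T\le\mathrm{HR}(n)$.

**Clifford and quaternion algebras** [14]. Left multiplication in the real Clifford algebra with $d$ generators of square $-1$ gives $d$ anticommuting skew orthogonal matrices of size $2^d$. If operators $\mathbf i,\mathbf j,\mathbf k$ satisfy the quaternion relations, every bounded operator has a unique expansion $X_0+X_1\mathbf i+X_2\mathbf j+X_3\mathbf k$ with coefficients commuting with them. Explicitly, $X_0=(X-\mathbf iX\mathbf i-\mathbf jX\mathbf j-\mathbf kX\mathbf k)/4$, and $X_1,X_2,X_3$ are given by the same formula applied to $-X\mathbf i,-X\mathbf j,-X\mathbf k$.

**Spectral theorem.** A real polynomial in finitely many commuting bounded symmetric operators is zero if and only if it vanishes on their joint spectrum, which is a nonempty compact set of real tuples.

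**Ultraproducts** [15]. The ultraproduct of nonzero real Hilbert spaces along a nonprincipal ultrafilter is a nonzero real Hilbert space. Bounded sequences of operators induce operators on it, compatibly with sums, products and transposes. Sequences whose norms tend to zero induce the zero operator.

**Markov and Chebyshev inequalities** [16]. A polynomial $F$ of degree at most $\mu$ satisfies $\|F'\|\le\mu^2\|F\|/2$ and $|[X^\mu]F|\le\|F\|$, in the supremum norm on $[-2,2]$. Testing against unit vectors extends both bounds to complex matrix coefficients with the operator norm.

**Hoeffding's inequality** [17]. Among $d$ independent events, each of probability at least $1/2$, fewer than $d/4$ occur with probability at most $e^{-d/8}$.
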